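# The minimax rate for high dimensional regression with a sparse covariance matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a regression with $T$ observations and $p$ regressors, where the joint covariance matrix of all variables has at most $n$ nonzero entries per row. For a bounded number $k$ of nonzero coefficients, Dendramis, Giraitis and Kapetanios (2021) obtain squared estimation error of order $n^3\log p/T$. We show that, for all $k,n,p,T$, the minimax squared error is of order $\min\{1,\Psi/T\}$, where

$$
\Psi=\min\Big\{M,\ n\log p+n^2\log\big(1+\min\{n,M/n^2\}\big)\Big\},\qquad M=k\log(ep/k).
$$

With no sparsity of the coefficients and $p\ge n^3$, the rate is $(n\log p+n^2\log n)/T$. This can be polynomially smaller than both the optimal sparse regression rate and the optimal rate for the covariance matrix itself. One polynomial time estimator attains the bound without knowing $k$ or $n$. It requires four moments and allows dependent data.

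**Keywords:** large dimensional regression, sparse covariance matrix, thresholding, minimax rate, median of means.

## 1 Introduction

This paper determines how accurately a high dimensional regression can be estimated when each variable, including the dependent one, is correlated with at most $n$ variables. The coefficient vector $\beta$ has at most $k$ nonzero entries, and $k=p$ is allowed. All rates in this section refer to squared Euclidean error with well conditioned regressors.

Two lines of work give benchmarks for the problem. The first uses sparsity of $\beta$. Its optimal rate is $k\log(ep/k)/T$ (Raskutti et al. (2011), Verzelen (2012)), which is attained by Slope and by a suitably tuned Lasso (Bellec et al. (2018)). For heavy tailed data, Liu et al. (2019) and Zhou et al. (2026) combine iterative thresholding with robust gradient estimates. These results make no use of zeros in the covariance matrix.

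The second line inserts thresholded covariances into the normal equations. Shao et al. (2011) do this for discriminant analysis, and Yang et al. (2014) use a thresholded covariance matrix in regression. Theorem 1 of Dendramis, Giraitis and Kapetanios (2021), henceforth DGK, gives the rate $n^3\log p/T$ for the plug-in estimator with bounded $k$. Since the vector of cross covariances has bounded norm, the operator norm bound of Bickel and Levina (2008) already yields $n^2\log p/T$ for any $k$. Cai and Zhou (2012) show that this last rate is optimal for the covariance matrix in squared operator norm, when $p\ge T^{1+\epsilon}$ and $n=O(T^{1/2}(\log p)^{-3/2})$.

The best bound that we know of is therefore

$$
T^{-1}\min\{k\log(ep/k),\ n^2\log p\}. \tag{1}
$$

We improve (1) and prove that no further improvement in order is possible.

The main idea is to separate the selection of covariances from their estimation. Covariances are screened at a threshold that can be far below $\sqrt{\log p/T}$. This reduces the bias but admits many false entries. Fresh observations are then used to estimate only one linear combination of the selected entries in each row, and that combination is thresholded. The false entries add variance but no bias, and the search over $p$ rows costs $n\log p$ instead of $n^2\log p$.

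The result has four features. First, the rate is sharp, including its logarithms, with no condition linking $k,n,p$ and $T$. Second, the estimator adapts to $k$ and $n$. Third, exponential tails are not needed. Fourth, the gain is not available to the plug-in estimator, whose worst case rate we show to be exactly $n^2\log p/T$ when $k\ge n$.

Several tools are borrowed. Screening on one subsample and cleaning on another follows Wasserman and Roeder (2009). We use the median of means of Nemirovsky and Yudin (1983), iterative soft thresholding as in Daubechies et al. (2004), and a selection rule in the spirit of Yatracos (1985). Polynomial approximation of the inverse of a sparse matrix is the device of Demko et al. (1984). The lower bound adapts the row by row mixture argument of Cai and Zhou (2012). Terms of the form $n^2\log(1+\cdot/n^2)$ are familiar from sparse linear functionals (Collier et al. (2017)).

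Section 2 defines the estimator and Section 3 states the upper and lower bounds. Section 4 treats the plug-in estimator and mixing processes. Section 5 discusses computation, and Section 6 concludes. All proofs are in the Appendix.

## 2 Estimation by screened regularization

Consider the model

$$
y_t=x_t'\beta+u_t,\qquad E(x_tu_t)=0,\qquad t=1,\dots,T,
$$

with mean zero variables and $x_t\in\mathbb R^p$. The vector $z_t=(y_t,x_t')'$ has coordinates $0,\dots,p$ and covariance matrix $\Sigma_z=(\sigma_{ij})$. Put

$$
H=E(x_tz_t')=[\Sigma_{xy},\Sigma_x],\qquad\text{so that}\quad\beta=\Sigma_x^{-1}\Sigma_{xy}.
$$

We write $\|\cdot\|$ for the Euclidean and operator norms, $e_j$ for a coordinate vector, and $1_S$ for the indicator vector of a set $S$.

Throughout, $p\ge2$, $2\le n\le p+1$, $1\le k\le p$ and $K>1$. Let $Q(n,k,K)$ be the class of covariance matrices $\Sigma_z$ such that:

- every row has at most $n$ nonzero entries;
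- $\sigma_{00}\le K$, and the eigenvalues of $\Sigma_x$ lie in $[1/K,K]$;
- $\beta$ has at most $k$ nonzero entries.

The estimator uses $K$, a threshold constant $\kappa$ and a confidence constant $\alpha\ge1$.

For a time interval $\mathcal I$ of length $N$ and an integer $1\le\ell\le N$, form $\ell$ consecutive blocks of length $\lfloor N/\ell\rfloor$. Let $\operatorname{mom}_{\mathcal I,\ell}(W_t)$ be the median of the block averages of $W_t$. If $\ell>N$, set it equal to zero. Write $\operatorname{soft}(x,\lambda)=\operatorname{sign}(x)(|x|-\lambda)_+$, and let $\Pi_r$ be the projection onto the centred Euclidean ball of radius $r$.

The basic step is a regularized estimate of $b+K^{-1}Hv$, where $v=(v_0,-b')'$.

> **Algorithm 1: Screened update $\Gamma_{\ell,L}(v_0,b)$.** The update uses a *window of size $N$*, meaning an interval $\mathcal I$ followed by an interval $\mathcal J$, each of length $N$. Put $\lambda_\ell=\kappa\sqrt{\ell/N}$ and $\lambda_L=\kappa\sqrt{L/N}$. For $j=1,\dots,p$:
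>
> 1. Set $\hat S_j=\{i:|\operatorname{mom}_{\mathcal I,\ell}(x_{jt}z_{it})|>\lambda_\ell\}$. If $\ell=0$, set $\hat S_j=\{0,\dots,p\}$ instead.
> 2. Let $v^{(j)}$ equal $v$ on $\hat S_j$ and zero elsewhere. Compute $\hat\mu_j=\operatorname{mom}_{\mathcal J,L}(x_{jt}z_t'v^{(j)})$.
> 3. Return $\operatorname{soft}\big(b_j+K^{-1}\hat\mu_j,\ K^{-1}\lambda_L\|v^{(j)}\|\big)$ as coordinate $j$.

Define

$$
\rho=1-K^{-2},\quad R=\lceil K^2\log(2T)\rceil,\quad N_d=\Big\lfloor\frac{T}{4d(d+1)}\Big\rfloor,\quad \bar L=\lceil3\alpha\log p\rceil+5.
$$

If $T<4R(R+1)$, set $\hat\beta=0$. Otherwise we iterate the update in two ways. Each run places its windows consecutively from $t=1$. Since $\sum_{d\le R}2N_d<T/2$, it uses only the first half of the sample.

> **Algorithm 2: Fixed point iteration.** Start from $b_0=0$. For $r=1,\dots,R$, compute $b_r=\Pi_K\Gamma_{\ell,L}(1,b_{r-1})$ on a window of size $N_{R+1-r}$. Return $b_R$.

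> **Algorithm 3: Series expansion.** Compute $\hat\gamma_1=\Pi_1\Gamma_{\ell,L}(1,0)$ on a window of size $N_1$. For $d=2,\dots,R$, compute $\hat\gamma_d=\Pi_{\rho^{d-1}}\Gamma_{d\ell,L}(0,\hat\gamma_{d-1})$ on a window of size $N_d$. Return $\Pi_K\sum_{d\le R}\hat\gamma_d$.

Algorithm 2 is designed for sparse $\beta$. Algorithm 3 estimates the Neumann series for $\beta$. The $d$-th term of that series has at most $n^d$ nonzero entries and norm at most $\rho^{d-1}$, whatever the value of $k$. The second half of the sample chooses among the outputs.

> **Algorithm 4: Selection.**
>
> 1. Run Algorithms 2 and 3 for all $\ell\in\{0,3,4,\dots,\bar L\}$ and $L\in\{3,\dots,\bar L\}$. Call the outputs $\tilde\beta_1,\tilde\beta_2,\dots$; there are at most $2\bar L^2$ of them.
> 2. Let $\xi_{ij}$ be the unit vector along $\tilde\beta_j-\tilde\beta_i$, or zero if these coincide. With $\mathcal V=\{\lfloor T/2\rfloor+1,\dots,T\}$, compute
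> $$D_{ij}=\operatorname{mom}_{\mathcal V,3\bar L}\big(\xi_{ij}'x_t(y_t-x_t'\tilde\beta_i)\big).$$
> 3. Return $\hat\beta=\tilde\beta_i$ for the first $i$ that minimizes $\max_j|D_{ij}|$.

## 3 Theoretical properties

Let $z_t$ be adapted to a filtration $(F_t)$. We use the following conditions.

**Assumption 1** *$\Sigma_z\in Q(n,k,K)$.*

**Assumption 2** *$E(x_tu_t\mid F_{t-1})=0$ and $E(x_tx_t'\mid F_{t-1})=\Sigma_x$.*

**Assumption 3** *$E\big((v'z_t)^4\mid F_{t-1}\big)\le\nu^2\|v\|^4$ for all $v\in\mathbb R^{p+1}$.*

Assumption 1 combines the sparsity class of DGK with the eigenvalue bounds that they use through their Lemma 1. It does not require $k$ to be bounded. Assumption 2 corresponds to their Assumptions 3 and 5.

Assumption 3 takes the place of their exponential tail condition. It needs only four moments, but it is conditional and concerns all linear combinations, so neither condition implies the other. Independent Gaussian observations satisfy it with $\nu^2=12K^2$, because $\|\Sigma_z\|\le2K$. Section 4.2 gives a version with unconditional moments.

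For $h\ge0$ define

$$
M=k\log\frac{ep}{k},\qquad \Psi_*=n^2\log\Big(1+\min\Big\{n,\frac M{n^2}\Big\}\Big),
$$

$$
\Psi(h)=\min\{M+kh,\ n\log p+\Psi_*+n^2h\},\qquad\Psi=\Psi(0).
$$

**Theorem 1** *Let Assumptions 1–3 hold and let $\kappa\ge8\nu$. There is a constant $C$, depending only on $K,\kappa,\alpha$, such that*

$$
E\|\hat\beta-\beta\|^2\le C\min\{1,\Psi/T\}. \tag{2}
$$

*Moreover, for every $0\le h\le\alpha\log p$,*

$$
\Pr\big(\|\hat\beta-\beta\|^2>C\,\Psi(h)/T\big)\le e^{-h}. \tag{3}
$$

**Theorem 2** *There is $c>0$, depending only on $K$, such that for independent $N(0,\Sigma_z)$ observations and all $k,n,p,T$,*

$$
\inf_{\tilde\beta}\ \sup_{\Sigma_z\in Q(n,k,K)}E\|\tilde\beta-\beta\|^2\ge c\min\{1,\Psi/T\},
$$

*where the infimum is over all estimators.*

The two theorems identify the minimax rate for Gaussian data. They also identify it for the whole class described by Assumptions 1–3 when $\nu^2\ge12K^2$.

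To compare with DGK, take $h=\alpha\log p$ in (3). With probability at least $1-p^{-\alpha}$,

$$
\|\hat\beta-\beta\|\le C\min\{\sqrt k,n\}\sqrt{\log p/T},
$$

against their $n^{3/2}\sqrt{\log p/T}$. The comparison of (2) with the stronger benchmark (1) depends on the regime.

*Sparse coefficients.* If $M\le n^2$, then $\Psi\asymp M$. This is the known sparse regression rate, and Theorem 2 shows that covariance sparsity cannot improve it.

*Intermediate sparsity.* For $n^2\le M\le n^3$, the term $\Psi_*$ grows only logarithmically in $M$. For example, if $k=n^2$ and $p=n^3$, then (1) is of order $n^2\log n/T$, while $\Psi/T$ is of order $n^2\log\log n/T$.

*Unrestricted coefficients.* If $k=p\ge n^3$, then

$$
\Psi\asymp n\log p+n^2\log n.
$$

This improves (1) by a factor of order $\min\{n,\log p/\log n\}$. If $n\asymp\log p\asymp T^{1/6}$, the minimax risk for $\Sigma_z$ is of order $T^{-1/2}$ by Cai and Zhou (2012), but that for $\beta$ is of order $T^{-2/3}\log T$. If $n\asymp\log p\asymp T^{2/5}$, then (1) diverges, whereas $\hat\beta$ has risk $O(T^{-1/5}\log T)$.

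## 4 Further extensions

### 4.1 The plug-in estimator

Let $\hat\Sigma_z=(\hat\sigma_{ij})$ be the sample covariance matrix, and let $T_\lambda$ delete entries of absolute value at most $\lambda$. The estimator of DGK is

$$
\hat\beta_\lambda=T_\lambda(\hat\Sigma_x)^{-1}T_\lambda(\hat\Sigma_{xy}),
$$

with $\lambda$ a large multiple of $\sqrt{\log p/T}$. Thresholds of this size are chosen to make the event

$$
\mathcal E=\Big\{\max_{i,j}|\hat\sigma_{ij}-\sigma_{ij}|\le\lambda/2\Big\}
$$

likely. For instance, $\Pr(\mathcal E)\to1$ for independent Gaussian data when $p\to\infty$ and $\log p=o(T)$. The next result is deterministic, so it applies under any tail and dependence conditions that control $\mathcal E$.

**Proposition 1** *The following hold with positive constants depending only on $K$.*

*(a) If Assumption 1 holds and $3Kn\lambda\le1$, then on $\mathcal E$,*

$$
\|\hat\beta_\lambda-\beta\|\le C\sqrt{n\min\{k,n\}}\,\lambda.
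$$

*(b) If $k\ge n\ge256$, there is $\Sigma_z\in Q(n,k,K)$ such that on $\mathcal E$, whenever $\hat\beta_\lambda$ is defined,*

$$
\|\hat\beta_\lambda-\beta\|\ge c\min\{1,n\lambda\}.
$$

For bounded $k$, part (a) lowers the factor $n^{3/2}$ of DGK to $n^{1/2}$ without changing their estimator. Part (b) shows that a different estimator is needed for Theorem 1. In the last example of Section 3, $\hat\beta_\lambda$ is not uniformly consistent.

### 4.2 The mixing extension

Assumption 2 excludes most serially correlated regressors. The blocking method of Yu (1994) removes it. Let $\chi(\tau)$ be the coefficient of absolute regularity. This is the supremum over $t$ of the total variation distance between the joint law of $(z_s)_{s\le t}$ and $(z_s)_{s>t+\tau}$ and the product of their laws.

Put $T'=8R^3\bar L$, suppose that $T'\le T/2$, and let $\tau=\lfloor T/(2T')\rfloor$. Cut the sample into segments of length $\tau$. For $s=1,\dots,T'$, let $Z_s$ be the average of $x_tz_t'$ over segment $2s-1$. Algorithms 1–4 use the data only through the matrices $x_tz_t'$. Run them on $Z_1,\dots,Z_{T'}$, with $T'$ in place of $T$ and $\kappa/\sqrt\tau$ in place of $\kappa$, keeping $R$ unchanged.

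**Proposition 2** *Let Assumption 1 hold. Suppose that*

$$
\operatorname{var}\Big(\sum_{t\in\mathcal I}\xi'x_tz_t'v\Big)\le\nu^2|\mathcal I|
$$

*for all intervals $\mathcal I$ and unit vectors $\xi,v$, and that $\kappa\ge8\nu$. Then the modified estimator satisfies (3) with right side $e^{-h}+T'\chi(\tau)$.*

The added term tends to zero under geometric mixing if $\log p=o(T/\log^4T)$. It also does so under any polynomial mixing rate if $p$ grows polynomially in $T$.

## 5 Implementation and computational aspects

One update costs $O(p^2N)$ operations. For fixed $\alpha$, the complete estimator therefore costs $O(p^2T\log^2p)$. No matrix is inverted, so a thresholded matrix never has to be checked for positive definiteness.

Algorithm 4 makes all choices that depend on $k$ and $n$. The user supplies $K$ and $\kappa$, and conservative values affect only the constants. We have not optimized these constants or studied small sample performance.

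## 6 Conclusion

We have found the minimax rate for regression with a sparse joint covariance matrix at every level of coefficient sparsity, together with an adaptive estimator that attains it. The regression vector can be substantially easier to estimate than the covariance matrix that determines it. Plugging in the usual thresholded matrix loses this advantage. The sharp dependence on $K$ and on a vanishing error variance is not addressed here.

## 7 Appendix

### 7.1 Auxiliary Lemmas

Lemmas 1 and 2 are stated under the conditions of Theorem 1. Fix $h\ge0$. For a random variable $X\ge0$ and a number $A>0$, write $X\lhd A$ if

$$
X\le A(1+U)\quad\text{for some }U\ge0\text{ with }EU^2\le e^{-h}.
$$

By Minkowski's inequality, $X_1\lhd A_1$ and $X_2\lhd A_2$ imply $X_1+X_2\lhd A_1+A_2$. No independence is needed.

**Lemma 1** *Let $\mathcal I=\{t_0+1,\dots,t_0+N\}$ and $\ell\ge3$. Let $\xi,v$ be bounded $F_{t_0}$-measurable vectors. Put*

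$$
\lambda=\kappa\sqrt{\ell/N}\,\|\xi\|\|v\|,\qquad
\omega=\big(|\operatorname{mom}_{\mathcal I,\ell}(\xi'x_tz_t'v)-\xi'Hv|-\lambda\big)_+.
$$

*Then $\Pr(\omega>0\mid F_{t_0})\le e^{-\ell}$ and $E(\omega^2\mid F_{t_0})\le e^{-\ell}\lambda^2$.*

**Proof.** Condition on $F_{t_0}$. By homogeneity we may take $\|\xi\|=\|v\|=1$. By Assumptions 2 and 3 and the Cauchy–Schwarz inequality, $\xi'x_tz_t'v$ has conditional mean $\xi'Hv$ and conditional second moment at most $\nu^2$, given $F_{t-1}$. If $\ell>N$, then $|\xi'Hv|\le\nu\le\lambda$, so $\omega=0$.

Otherwise each block has length at least $N/(2\ell)$. Let $x\ge1$. By Chebyshev's inequality, given the past of a block, its average differs from $\xi'Hv$ by more than $x\lambda$ with probability at most $2\nu^2/(\kappa x)^2\le1/(32x^2)$.

If the median differs by more than $x\lambda$, so do at least $\ell/2$ block averages. A union bound over sets of blocks, with successive conditioning, bounds this probability by

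$$
2^\ell(32x^2)^{-\ell/2}\le(ex)^{-\ell}.
$$

Taking $x=1$ gives the first claim. The second follows from $\int_1^\infty2(x-1)x^{-\ell}dx\le1$. ∎

**Lemma 2** *Suppose that $v=(v_0,-b')'$ is known before a window of size $N$ begins, and that $\|v\|\le\bar v$ for a constant $\bar v$. Let $\gamma\in\mathbb R^p$ be nonrandom with at most $s$ nonzero entries, where $1\le s\le p$. Let $L\ge\max\{3,h+\log(ep/s)\}$. Suppose that either*

*(i) $\ell=0$ and $\Phi=sL$, or*

*(ii) $\ell\ge\max\{3,h+\log(1+sL/n^2)\}$ and $\Phi=nL+n^2\ell$.*

*Then*

$$
\|\Gamma_{\ell,L}(v_0,b)-\gamma\|\le\|b+K^{-1}Hv-\gamma\|+X,\qquad X\lhd4\kappa\bar v\sqrt{\Phi/N}.
$$

**Proof.** Let $\mathcal A$ be the support of $\gamma$. Define

$$
\mu_j=e_j'Hv^{(j)},\qquad \theta_j=\lambda_L\|v^{(j)}\|,\qquad o_j=(|\hat\mu_j-\mu_j|-\theta_j)_+.
$$

For $j\notin\mathcal A$, the definition of soft thresholding gives

$$
|\Gamma_j|\le|b_j+K^{-1}\mu_j|+K^{-1}o_j.
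$$

For $j\in\mathcal A$, it gives

$$
|\Gamma_j-\gamma_j|\le|b_j+K^{-1}\mu_j-\gamma_j|+K^{-1}(o_j+2\theta_j).
$$

Since $K>1$, the stated inequality holds with

$$
X=\|\mu-Hv\|+2\|\theta_{\mathcal A}\|+\|o\|. \tag{4}
$$

Each $v^{(j)}$ is known before $\mathcal J$ begins, so Lemma 1 yields

$$
E\|o\|^2\le e^{-L}\lambda_L^2\sum_jE\|v^{(j)}\|^2. \tag{5}
$$

Put $A=\kappa\bar v\sqrt{\Phi/N}$, and note that $pe^{-L}\le se^{-h}$. In case (i), we have $\mu=Hv$ and $\|\theta_{\mathcal A}\|\le A$, while (5) gives $E\|o\|^2\le e^{-h}A^2$. This proves the claim.

In case (ii), let $S_j=\{i:\sigma_{ji}\ne0\}$. Each $S_j$ has at most $n$ elements. By symmetry of $\Sigma_z$, each $i\in\{0,\dots,p\}$ belongs to at most $n$ of these sets. Also,

$$
sLe^{-\ell}\le n^2e^{-h}. \tag{6}
$$

We bound the three terms of (4) in turn.

*Omitted entries.* Let $\omega_{ji}=(|\operatorname{mom}_{\mathcal I,\ell}(x_{jt}z_{it})-\sigma_{ji}|-\lambda_\ell)_+$. If $i\notin\hat S_j$, then $|\sigma_{ji}|\le2\lambda_\ell+\omega_{ji}$. Applying Cauchy–Schwarz within each row,

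$$
\|\mu-Hv\|\le\Big(n\sum_j\sum_{i\in S_j}(2\lambda_\ell+\omega_{ji})^2v_i^2\Big)^{1/2}\le2n\lambda_\ell\bar v+U_1,
$$

where $U_1^2=n\sum_j\sum_{i\in S_j}\omega_{ji}^2v_i^2$. Lemma 1 gives $EU_1^2\le n^2\lambda_\ell^2\bar v^2e^{-\ell}\le e^{-h}A^2$.

*Thresholds on the support.* Splitting $\hat S_j$ into true and false entries gives

$$
\|\theta_{\mathcal A}\|\le\sqrt n\,\lambda_L\bar v+U_2,\qquad U_2^2=\lambda_L^2\sum_{j\in\mathcal A}\sum_{i\in\hat S_j\setminus S_j}v_i^2.
$$

By Lemma 1, a given $i\notin S_j$ enters $\hat S_j$ with conditional probability at most $e^{-\ell}$. Hence $EU_2^2\le\lambda_L^2se^{-\ell}\bar v^2\le e^{-h}A^2$ by (6).

*Exceedances.* The same splitting gives $\sum_jE\|v^{(j)}\|^2\le(n+pe^{-\ell})\bar v^2$. By (5) and (6),

$$
E\|o\|^2\le\frac{\kappa^2\bar v^2}{N}\,e^{-h}(nL+sLe^{-\ell})\le e^{-h}A^2.
$$

Both $n\lambda_\ell\bar v$ and $\sqrt n\lambda_L\bar v$ are at most $A$. Thus $X\le4A+U_1+2U_2+\|o\|$, and so $X\lhd4A$. ∎

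The remaining lemmas are used for the lower bounds.

**Lemma 3** *Let $\Sigma_0\succeq K^{-1}I$. Let $J,\Lambda$ be disjoint index sets with $|J|=G\ge2$ and $|\Lambda|=m\ge a\ge1$. Suppose that $\Sigma_0e_j=e_j$ for all $j\in J$, and that*

$$
Kaw^2\le\tfrac12,\qquad 2KTw^2\le\vartheta:=\log\Big(1+\frac ma\big(G^{1/(2a)}-1\big)\Big). \tag{7}
$$

*Choose $j\in J$ and an $a$-element set $S\subset\Lambda$ independently and uniformly. Given $T$ independent observations from*

$$
N\big(0,\ \Sigma_0-w(e_j1_S'+1_Se_j')\big),
$$

*no rule identifies $j$ with probability greater than $G^{-1/4}$.*

**Proof.** Let $P_*$ be the law of the sample under $N(0,\Sigma_0)$, and let $P_j$ be its law given $j$. Fix $j$ and put $\phi_S=w\Sigma_0^{-1/2}1_S$. Then $\phi_S\perp e_j$ and $\|\phi_S\|^2\le1/2$.

After multiplication by $\Sigma_0^{-1/2}$, an observation has covariance $I-A_S$, where $A_S=e_j\phi_S'+\phi_Se_j'$ and $\|A_S\|<1$. Hence $(I-A_S)^{-1}+(I-A_{\tilde S})^{-1}-I$ is positive definite for any two sets $S,\tilde S$. By Gaussian integration, the product of their one-observation likelihood ratios has $P_*$-expectation

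$$
\det(I-A_SA_{\tilde S})^{-1/2}=(1-\phi_S'\phi_{\tilde S})^{-1}.
$$

The equality uses $A_SA_{\tilde S}=(\phi_S'\phi_{\tilde S})e_je_j'+\phi_S\phi_{\tilde S}'$. So, for independent uniform $S,\tilde S$,

$$
E_*(dP_j/dP_*)^2=E\big(1-w^21_S'\Sigma_0^{-1}1_{\tilde S}\big)^{-T}.
$$

For an integer $r\ge1$, let $\psi_r=E\,1_S^{\otimes r}$. Then

$$
E(1_S'\Sigma_0^{-1}1_{\tilde S})^r=\psi_r'(\Sigma_0^{-1})^{\otimes r}\psi_r\le K^r\|\psi_r\|^2=K^rE|S\cap\tilde S|^r.
$$

The power series of $(1-x)^{-T}$ has nonnegative coefficients and converges uniformly for $|x|\le1/2$. Using also $(1-x)^{-1}\le e^{2x}$ on $[0,1/2]$, we obtain

$$
E_*(dP_j/dP_*)^2\le E\big(1-Kw^2|S\cap\tilde S|\big)^{-T}\le Ee^{\vartheta|S\cap\tilde S|}.
$$

The expectation of a convex function of a sum sampled without replacement is at most its value under sampling with replacement (Hoeffding (1963), Theorem 4). The last expression is therefore at most $(1+\frac am(e^\vartheta-1))^a=G^{1/2}$. For any rule $\hat\jmath$, two applications of Cauchy–Schwarz now give

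$$
\frac1G\sum_{j\in J}P_j(\hat\jmath=j)\le G^{-3/4}\sum_{j\in J}P_*(\hat\jmath=j)^{1/2}\le G^{-1/4}.\qquad∎
$$

We next embed many such problems in one covariance matrix. Put $\delta=(1-1/K)/3$. Let $\mathcal B\subset\{0,\dots,p\}$ contain $0$, and let $\Lambda\subset\mathcal B$ have $m$ elements. Let $W_0$ be symmetric with nonnegative entries, vanishing outside $\mathcal B\times\mathcal B$. Suppose that for some $d\in\{0,3\}$,

$$
\|W_0\|\le2\delta,\qquad (W_0^d)_{i0}=\delta^d/\sqrt m\quad(i\in\Lambda). \tag{8}
$$

Take disjoint groups $J_1,\dots,J_g$ of $G\ge2$ indices outside $\mathcal B$. A *configuration* consists of an index $j_l\in J_l$ and an $a$-element set $S_l\subset\Lambda$ for each $l\le g$. Given an integer $f\ge1$, call it *admissible* if no point lies in more than $f$ of the sets $S_l$. For such a configuration and $0<w\le\delta/\sqrt{Kaf}$, define

$$
\Sigma_z=I-W,\qquad W=W_0+w\sum_{l=1}^g(e_{j_l}1_{S_l}'+1_{S_l}e_{j_l}'). \tag{9}
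$$

**Lemma 4** *(a) The eigenvalues of $\Sigma_z$ in (9) lie in $[1/K,K]$. Its regression vector vanishes outside $\mathcal B\cup\{j_1,\dots,j_g\}$, and*

$$
|\beta_{j_l}|\ge\theta:=\frac{\delta^daw}{K\sqrt m},\qquad l=1,\dots,g.
$$

*(b) Suppose that, with probability at least $1/2$, a family of $g-1$ independent uniform $a$-element subsets of $\Lambda$ covers no point more than $f-1$ times. Then, for Gaussian samples, every estimator has maximal risk over the matrices (9) at least*

$$
c\,\frac gm\min\Big\{\frac af,\ \frac{a^2\vartheta}{T}\Big\},
$$

*where $\vartheta$ is given in (7) and $c>0$ depends only on $K$.*

**Proof.** (a) The incidence matrix of the sets $S_l$ has row sums $a$ and column sums at most $f$, so its norm is at most $\sqrt{af}$. Hence $\|W\|\le3\delta=1-1/K$, which gives the eigenvalue bounds.

Let $\Omega=\Sigma_z^{-1}=\sum_{r\ge0}W^r$. Then $\beta_j=-\Omega_{j0}/\Omega_{00}$, which vanishes when row $j$ of $W$ is zero. Since all entries of $W$ are nonnegative,

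$$
\Omega_{j_l0}\ge(W^{d+1})_{j_l0}\ge aw\delta^d/\sqrt m.
$$

The claim follows because $\Omega_{00}\le K$.

(b) Take $w^2=\min\{\delta^2/(Kaf),\ \vartheta/(2KT)\}$, so that (7) holds. Put the uniform prior on admissible configurations.

Fix $l$. Let $\mathcal C_l$ be the event that the sets other than $S_l$ cover no point more than $f-1$ times. This event implies admissibility whatever $(j_l,S_l)$ is. Its prior probability is therefore at least $1/2$. Moreover, given any values of the other groups in $\mathcal C_l$, the pair $(j_l,S_l)$ is uniform.

Apply Lemma 3 with $\Sigma_0$ obtained by deleting term $l$ from (9). The norm bound in (a) also holds for this matrix. It follows that any rule misidentifies $j_l$ with probability at least $(1-2^{-1/4})/2$.

Given an estimator $\tilde\beta$, use the rule that maximizes $|\tilde\beta_j|$ over $J_l$. If it selects $j\ne j_l$, then $\beta_j=0$ and

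$$
|\tilde\beta_j|+|\tilde\beta_{j_l}-\beta_{j_l}|\ge|\beta_{j_l}|\ge\theta.
$$

The squared error within $J_l$ is then at least $\theta^2/2$. Summing over $l$ shows that the Bayes risk is at least a constant multiple of $g\theta^2$. Substituting for $w$ completes the proof. ∎

### 7.2 Proof of Theorem 1

Since $\beta'\Sigma_x\beta\le\sigma_{00}\le K$, we have $\|\beta\|\le K$ and $\|\Sigma_{xy}\|\le K$. Thus $\|\hat\beta-\beta\|\le2K$ always. Also $\Psi\ge\log p\ge\log2$. If $T<4R(R+1)$, then $T$ is bounded in terms of $K$, and the theorem holds by enlarging $C$.

Assume otherwise, so that $N_d\ge T/(16d^2)$ for $d\le R$. Put $B=I-\Sigma_x/K$. Then $\|B\|\le\rho$ and $\rho^R\le1/(2T)$. Fix $0\le h\le\alpha\log p$. We first show that a particular nonrandom index $j^*$ satisfies

$$
\|\tilde\beta_{j^*}-\beta\|\lhd C\sqrt{\Psi(h)/T}. \tag{10}
$$

#### 7.2.1 The fixed point iteration

Take $L=\lceil h+\log(ep/k)\rceil+2$. Take either $\ell=0$ or $\ell=\lceil h+\log(1+kL/n^2)\rceil+2$.

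For $v=(1,-b')'$ with $\|b\|\le K$, we have $\|v\|\le2K$ and

$$
b+K^{-1}Hv-\beta=B(b-\beta).
$$

The projection $\Pi_K$ does not increase the distance to $\beta$. Lemma 2, with $\gamma=\beta$ and $s=k$, therefore gives

$$
\|b_r-\beta\|\le\rho\|b_{r-1}-\beta\|+X_r,\qquad X_r\lhd C(R+1-r)\sqrt{\Phi/T}.
$$

Iterating, and using $\sum_dd\rho^{d-1}<\infty$ and $\rho^R\|\beta\|\le K/T$, we find

$$
\|b_R-\beta\|\lhd C\sqrt{\Phi/T}.
$$

For $\ell=0$,

$$
\Phi=kL\le4(M+kh). \tag{11}
$$

For the other choice, $kL\le(4+h)M$ implies $\ell\le\log(1+M/n^2)+C(1+h)$. If $n^2\le M\le n^3$, then $\Psi_*=n^2\log(1+M/n^2)\ge n^2\log2$. In that range,

$$
\Phi=nL+n^2\ell\le C(n\log p+\Psi_*+n^2h). \tag{12}
$$

#### 7.2.2 The series expansion

Write $\beta=\sum_{d\ge1}\gamma_d$, where $\gamma_d=K^{-1}B^{d-1}\Sigma_{xy}$. Then $\|\gamma_d\|\le\rho^{d-1}$. The vector $\Sigma_{xy}$ and each column of $B$ have at most $n$ nonzero entries. Hence $\gamma_d$ has at most $s_d=\min\{p,n^d\}$ nonzero entries.

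Take

$$
L=\lceil h+\log(ep)\rceil+2,\qquad \ell=\lceil h+\log n+\log(1+L/n)\rceil+2.
$$

Since

$$
h+\log(1+s_dL/n^2)\le h+(d-1)\log n+\log(1+L/n)\le d\ell,
$$

Lemma 2(ii) applies in round $d$ with $\gamma=\gamma_d$. Because $n^2\log(1+L/n)\le nL$, its value of $\Phi$ is at most $Cd\,\Phi_0$, where

$$
\Phi_0=n\log p+n^2\log n+n^2h.
$$

The vector $b+K^{-1}Hv$ equals $\gamma_1$ in the first round and $B\hat\gamma_{d-1}$ in round $d\ge2$. In every round, $\|v\|\le\rho^{d-2}$ and the projection does not increase the distance to $\gamma_d$. With $\varepsilon_d=\|\hat\gamma_d-\gamma_d\|$ and $\varepsilon_0=0$, we obtain

$$
\varepsilon_d\le\rho\,\varepsilon_{d-1}+X_d,\qquad X_d\lhd C\rho^{d-2}d^{3/2}\sqrt{\Phi_0/T}.
$$

The error of Algorithm 3 is therefore at most

$$
\sum_{d\le R}\varepsilon_d+\sum_{d>R}\rho^{d-1}\le\frac{1}{1-\rho}\Big(\sum_{d\le R}X_d+\rho^R\Big)\lhd C\sqrt{\Phi_0/T}. \tag{13}
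$$

We can now verify (10). Bound (11) always supplies the first term in the minimum defining $\Psi(h)$. The second term is supplied as follows.

- If $M>n^3$, use (13), since $\Psi_*=n^2\log(1+n)$.
- If $n^2\le M\le n^3$, use (12).
- If $M<n^2$, use (11), since $\Psi_*\ge M\log2$ and $k\le M<n^2$.

These choices lie in the grid of Algorithm 4. To see this, put $x=\alpha\log p\ge\log2$. In all cases $3\le L\le2x+4$, and every nonzero choice of $\ell$ satisfies

$$
3\le\ell\le x+\log(p+1)+\log(2x+5)+3\le3x+5.
$$

#### 7.2.3 Selection and probability bound

Let $\bar D_{ij}=\xi_{ij}'\Sigma_x(\beta-\tilde\beta_i)$ and $\zeta=\max_{i,j}|D_{ij}-\bar D_{ij}|$. All candidates have norm at most $K$ and are known before $\mathcal V$ begins. Apply Lemma 1 to each of the at most $4\bar L^4$ pairs, and bound the largest squared exceedance by their sum. Since $4\bar L^4e^{-3\bar L}\le e^{-\bar L}\le e^{-h}$,

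$$
\zeta\lhd2K\kappa\sqrt{6\bar L/T}\le C\sqrt{\Psi/T}. \tag{14}
$$

Let $i$ be the selected index and let $j=j^*$. By the selection rule, both $|D_{ij}|$ and $|D_{ji}|$ are at most

$$
\max_l|D_{jl}|\le K\|\tilde\beta_j-\beta\|+\zeta.
$$

On the other hand, $\xi_{ji}=-\xi_{ij}$ gives

$$
\bar D_{ij}+\bar D_{ji}=\xi_{ij}'\Sigma_x(\tilde\beta_j-\tilde\beta_i)\ge K^{-1}\|\tilde\beta_j-\tilde\beta_i\|.
$$

Combining these inequalities with (10) and (14),

$$
\|\hat\beta-\beta\|\le(1+2K^2)\|\tilde\beta_{j^*}-\beta\|+4K\zeta\ \lhd\ C\sqrt{\Psi(h)/T}.
$$

The estimator does not depend on $h$. Taking $h=0$ and using $\|\hat\beta-\beta\|\le2K$ proves (2). For general $h$, Markov's inequality gives $\Pr(U>1)\le e^{-h}$ for the variable $U$ in the definition of $\lhd$. This proves (3). ∎

### 7.3 Proof of Theorem 2

#### 7.3.1 Regressors correlated with the dependent variable

This part recovers the usual sparse regression bound. Take $\mathcal B=\Lambda=\{0\}$, $W_0=0$, $d=0$ and $m=a=1$. Put

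$$
f=g=\min\{k,n-1,\lfloor p/2\rfloor\},\qquad G=\lfloor p/g\rfloor.
$$

Condition (8) and the covering condition of Lemma 4(b) hold trivially. All matrices (9) belong to $Q(n,k,K)$, and $\vartheta=\frac12\log G$.

With $k_0=\min\{k,n\}$, we have $g\ge k_0/3$ and $G\ge\max\{2,p/(2k_0)\}$. Thus $G^4\ge ep/k_0$. By Lemma 4, the minimax risk is at least

$$
c\min\{1,\ k_0\log(ep/k_0)/T\}. \tag{15}
$$

#### 7.3.2 Regressors linked through a tree

Suppose that $k\ge n\ge256$. Set

$$
k_*=\min\{k,n^3\},\qquad q=\lfloor k_*^{1/3}/2\rfloor,\qquad m=g=q^3,
$$

$$
a=\lfloor n/64\rfloor,\qquad f=8a,\qquad G=\lfloor p/(2m)\rfloor.
$$

Then $a\le k_*/64\le m\le k_*/8$ and $G\ge\lfloor4p/k_*\rfloor\ge ep/k_*$.

Let $\mathcal B$ be a tree of depth $d=3$, rooted at $0$, in which each internal vertex has $q$ children. Let $\Lambda$ be its $m$ leaves. The tree and the groups together use at most $3m+mG\le p$ regressors.

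Set $P_{ij}=q^{-1/2}$ if $i$ is a child of $j$, and $P_{ij}=0$ otherwise. The nonzero columns of $P$ are orthonormal, so $W_0=\delta(P+P')$ has norm at most $2\delta$. Each leaf is joined to the root by exactly one walk of length three. Hence (8) holds.

Every row of (9) has at most $\max\{q+2,8a+2\}\le n$ nonzero entries, and $\beta$ has at most $4m\le k$. So these matrices belong to $Q(n,k,K)$.

The number of $g-1$ independent uniform sets that contain a given leaf is binomial with mean at most $a$. It reaches $8a$ with probability at most

$$
a^{8a}/(8a)!\le(e/8)^{8a}\le e^{-8a}.
$$

Since $m\le n^3\le64^3(a+1)^3$ and $a\ge4$, we have $me^{-8a}\le1/2$. The covering condition of Lemma 4(b) follows by a union bound.

Next, $m\log G\ge k_*\log(ep/k_*)/64\ge\min\{M,n^3\}/64$. Therefore

$$
\vartheta\ge\log\Big(1+\frac{m\log G}{2a^2}\Big)\ge\log\Big(1+\min\Big\{n,\frac M{n^2}\Big\}\Big).
$$

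As $a\ge n/128$, Lemma 4 shows that the minimax risk is at least

$$
c\min\{1,\Psi_*/T\}. \tag{16}
$$

#### 7.3.3 Combining the bounds

If $k\le n$, then (15) suffices because $\Psi\le M$. If $k>n$ and $n<256$, then $\Psi\le Cn\log(ep/n)$, and (15) again suffices.

Suppose finally that $k>n\ge256$. If $M\le n^2$, then $\Psi\le M\le\Psi_*/\log2$, so (16) suffices. If $M>n^2$, then $\Psi_*\ge n^2\log2$, and hence

$$
\Psi\le n\log(ep/n)+n\log n+\Psi_*\le n\log(ep/n)+C\Psi_*.
$$

The larger of (15) and (16) gives the result. ∎

### 7.4 Proof of Proposition 1

(a) On $\mathcal E$, the matrix $\Delta=T_\lambda(\hat\Sigma_z)-\Sigma_z$ vanishes wherever $\Sigma_z$ does, and its entries are at most $3\lambda/2$ in absolute value. Thus $\|\Delta\|\le3n\lambda/2\le1/(2K)$, and each column of $\Delta$ has norm at most $3\sqrt n\lambda/2$. It follows that $\|T_\lambda(\hat\Sigma_x)^{-1}\|\le2K$. Also,

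$$
\hat\beta_\lambda-\beta=T_\lambda(\hat\Sigma_x)^{-1}(\Delta_{xy}-\Delta_x\beta).
$$

With $v=(1,-\beta')'$, we obtain

$$
\|\hat\beta_\lambda-\beta\|\le2K\|\Delta v\|\le3K\lambda\min\{n\|v\|,\ \sqrt n\,\|v\|_1\}.
$$

Now use $\|v\|\le2K$ and $\|v\|_1\le\sqrt{k+1}\,\|v\|$.

(b) Take any admissible configuration from Section 7.3.2, with $w=\min\{\lambda/2,\ \delta/\sqrt{Kaf}\}$. On $\mathcal E$, thresholding removes every off-diagonal entry in rows $j_1,\dots,j_m$. These coordinates of $\hat\beta_\lambda$ are therefore zero. By Lemma 4(a),

$$
\|\hat\beta_\lambda-\beta\|\ge\sqrt m\,\theta=\delta^3aw/K\ge c\min\{1,n\lambda\}.\qquad∎
$$

### 7.5 Proof of Proposition 2

The retained segments are separated by gaps of length $\tau$. By the triangle inequality, the joint law of $Z_1,\dots,Z_{T'}$ is within $T'\chi(\tau)$ in total variation of the product of their laws. It is therefore enough to prove (3) when they are independent.

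We have $EZ_s=H$ and $\operatorname{var}(\xi'Z_sv)\le\nu^2/\tau$ for unit vectors $\xi,v$. The choice of $T'$ gives $N_d\ge R\bar L$ for $d\le R$, and $|\mathcal V|\ge3\bar L$. So no median of means has more blocks than observations. In this case the proof of Lemma 1 uses only the mean and the variance bound, and it holds with $\kappa/\sqrt\tau$ in place of $\kappa$.

Assumptions 2 and 3 enter Lemma 2 and Section 7.2 only through Lemma 1. All error bounds there are linear in $\kappa$, apart from the terms containing $\rho^R$. Hence

$$
\|\hat\beta-\beta\|\lhd C\kappa\sqrt{\frac{\Psi(h)}{\tau T'}}+C\rho^R,
$$

with $C$ depending only on $K$ and $\alpha$. Since $\tau T'\ge T/4$ and $\rho^R\le1/(2T)$, the result follows. ∎
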